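# Stability thresholds and memory bounds for echo state networks with random delay lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Yang proved the universality of ReLU echo state networks with recurrent matrix $\frac2nWPW^\top$, where $W$ is random and $P$ is a shift register of length $m$. We ask how long a register $n$ neurons can sustain. For Gaussian weights the answer is $\sqrt n$, up to logarithmic factors. When $n\gg m^2$, the network stores its last $m$ inputs with a nearly optimal error, uniformly over all inputs and times. The previous sufficient size, proved for uniform weights, was of order $m^5$. When $m\ll n\ll m^2$, the echo state property fails, although the infinite-width network forgets its state in exactly $m$ steps. We also prove the echo state property for $n\gg m^{5/2}$ with ReLU activation, and for $n\gg m^2$ with smooth activations such as GELU and SiLU, where the exponent is optimal.

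## I. Introduction

An echo state network [2] passes its input through a fixed recurrent network and trains only a linear readout. The model relies on the echo state property, which says that the input history determines the state. Such networks are universal when all weights may depend on the target [3], [4], and also for certain randomly generated weights [5], [1].

The construction of Li and Yang [1] is particularly simple. With Gaussian weights it reads
$$
s_t=\phi\Big(\tfrac2nWPW^\top s_{t-1}+D^{-1/2}WQu_t+\beta b\Big), \tag{1}
$$
and the output is $a\cdot s_t$. Here $u_t\in[-1,1]^d$, $D=md$, and $W\in\mathbb R^{n\times D}$ and $b\in\mathbb R^n$ have independent standard Gaussian entries. The matrix $P$ shifts a register of $m$ blocks, and $Q$ writes into its free block. At each step the network decodes the register, shifts it and encodes it again. The decoding is exact only in expectation, so errors circulate through the network. In [1] they are controlled by taking $n$ very large compared with $m$.

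We ask what the largest admissible $m$ is, and what happens beyond it. One step creates an error of order $\sqrt{D/n}$, so adding up $m$ such errors suggests the condition $n\gg m^3d$. We show that the errors in fact add up like independent variables, even though the same matrix acts at every step and the input may be chosen after seeing it. Ignoring logarithmic factors and fixing $d$, we prove the following statements with high probability.

- If $n\gg m^2$, the register is stored with root mean square error $m/\sqrt n$ for all inputs (Theorem III.4). For ReLU this rate cannot be improved (Proposition V.2).
- The echo state property holds for smooth activations if $n\gg m^2$, and for ReLU if $n\gg m^{5/2}$ (Theorem III.5).
- If $m\ll n\ll m^2$, the echo state property fails for ReLU, and for smooth activations without bias (Theorem IV.3).
- Under a constant input, the ReLU network has a unique and stable equilibrium if $n\gg m^2$, and no stable equilibrium if $m\ll n\ll m^2$ (Theorem IV.3 and Corollary IV.4).

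We do not determine whether the ReLU network has the echo state property for $m^2\ll n\ll m^{5/2}$.

The closest work is [1]. Its quantitative result uses uniform weights, measures the register in the sup-norm and requires $n/\log n\gtrsim m^5d^3$. It leaves the echo state property open. Other reservoirs store the past exactly by a linear mechanism [5], [6], and the quadratic cost found here does not apply to them. Jeon and Kim [7] give a contraction criterion for low-rank reservoirs and test a related cyclic design numerically. Seleznova [8] finds the time scale $\sqrt n$ for the expected signal energy of linear recurrences with independent entries. Our results concern a different matrix, nonlinear dynamics, worst-case inputs and infinite time. Finally, $WPW^\top$ is a sample autocovariance matrix. Limiting spectra of such matrices are known when $n$ is proportional to $m$ [9], [10], whereas we need a bound up to $n\approx m^2$.

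### A. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\operatorname{spr}$ for the spectral radius, and $\Pi_K$ for the orthogonal projection onto $K$. The ReLU function is $\sigma$, and $\operatorname{sgn}0=0$. Intervals are sets of consecutive integers. An interval is dyadic if it has the form $[j2^k,(j+1)2^k)$. Positive constants $c,C$ may change from line to line and depend only on $\phi$, unless stated otherwise. We assume $m\ge4$ and $n\ge D$.

## II. Random delay lines

Order the coordinates so that $Qe_i=e_i$ for $i\le d$, $Pe_i=e_{i+d}$ for $i\le D-d$, and $Pe_i=0$ otherwise.

**Assumption II.1.** One of the following holds.

- **(R)** $\phi=\sigma$ and $\beta=D^{-1/2}$. We put $h=\operatorname{sgn}$.
- **(S)** $\beta\in[0,1]$, $\phi\in C^1$ and $\phi(0)=0$. The function $h=2\phi'-1$ is odd and Lipschitz, and $|h(z)-\operatorname{sgn}z|\le C/(1+|z|)$.

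Case (R) is exactly the ReLU network of [1] with weight distribution $N(0,1/D)$. Any other variance only rescales the state. Case (S) includes GELU, SiLU and $\log(1+e^z)-\log2$.

Put $x_t=\frac2nPW^\top s_{t-1}+D^{-1/2}Qu_t$. Then $s_t=\phi(Wx_t+\beta b)$, and (1) is equivalent to
$$
x_{t+1}=P\big(x_t+G(x_t)\big)+D^{-1/2}Qu_{t+1},\qquad G(x)=\tfrac2nW^\top\phi(Wx+\beta b)-x. \tag{2}
$$
If $G$ vanished, $x_t$ would equal the window $\bar u_t=D^{-1/2}(u_t,\dots,u_{t-m+1})$, which has norm at most one. Thus $\|x_t-\bar u_t\|$ is the root mean square error of the stored inputs.

Let $w_i$ be the rows of $W$ and put
$$
E(x)=\frac1n\sum_{i=1}^n\big(1+h(w_i\cdot x+\beta b_i)\big)w_iw_i^\top-\mathrm{Id}.
$$
Since $h$ is odd, $\mathbb EE(x)=0$. Along any Lipschitz curve, $\frac{d}{d\tau}G(x(\tau))=E(x(\tau))x'(\tau)$ almost everywhere. This also holds for ReLU, because a Lipschitz function has derivative zero almost everywhere on its zero set.

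**Definition II.2.** A *solution* is a trajectory indexed by $\mathbb Z$ that is bounded for $t\le0$. The network has the *echo state property* if every input in $([-1,1]^d)^{\mathbb Z}$ has exactly one solution.

Boundedness is needed for unbounded activations, since even $s_t=s_{t-1}/2$ has unbounded backward trajectories.

It is convenient to follow the register as it moves. Let $U$ be the cyclic shift $Ue_i=e_{i+d \bmod D}$, and let $J$ project onto the last block, so that $P=U(\mathrm{Id}-J)$. Define
$$
J_t=U^{-t}JU^t,\qquad G_t(y)=U^{-t}G(U^ty),\qquad E_t(y)=U^{-t}E(U^ty)U^t .
$$
Then $y_t=U^{-t}x_t$ satisfies
$$
y_{t+1}=(\mathrm{Id}-J_t)\big(y_t+G_t(y_t)\big)+v_t,\qquad v_t=D^{-1/2}U^{-t-1}Qu_{t+1}\in\operatorname{ran}J_t. \tag{3}
$$
Any $m$ consecutive projections $J_t$ are mutually orthogonal and sum to the identity. For functions $f_t$ indexed by time, we write $f_I=\sum_{t\in I}f_t$.

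## III. Stability of wide networks

### A. Concentration along shifts

We first show that a sum of $\ell$ shifted errors has size $\sqrt{\ell D/n}$, uniformly in the state. A union bound would give only $\ell\sqrt{D/n}$. For quadratic functions, estimates of this kind are familiar from random circulant matrices [11]. We need a nonlinear version, which is proved in the appendix.

Let $\tilde w_i=(w_i,b_i)$, $\tilde U=U\oplus1$ and $\epsilon_0=\sqrt{D/n}\,\log^2n$. Call $Y\in\mathbb R^{(D+1)\times4}$ *admissible* if its first two columns have norm at most $n^4$ and its last two have norm at most one.

**Lemma III.1.** *Let $\psi:\mathbb R^2\to\mathbb R$ be bounded and Lipschitz. Put $\Psi(z)=\psi(z_1,z_2)z_3z_4$ and*
$$
f(w)=\Psi(Y^\top w),\qquad H(w)=\sum_{j\in I}\Psi\big((\tilde U^jY)^\top w\big).
$$
*With probability at least $1-n^{-3}$, for all admissible $Y$ and all intervals $I$ of length $\ell\le m$,*
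$$
\Big|\frac1n\sum_{i=1}^nH(\tilde w_i)-\mathbb EH\Big|\le C_\psi\big(\epsilon_0\sqrt\ell\,\|f\|_{L^2}+\epsilon_0^2\ell\big).
$$

Define $\omega(y,y')=\|y-y'\|$ in case (S), and
$$
\omega(y,y')=\Big(\frac{\|y-y'\|}{\beta+\|y\|+\|y'\|}\Big)^{1/2}
$$
in case (R).

**Corollary III.2.** *Let $\epsilon=C\epsilon_0$ with $C$ sufficiently large. With probability at least $1-1/n$, every interval $I$ of length $\ell\le\min(m,\epsilon^{-2})$ satisfies*
$$
\|G_I(0)\|\le\epsilon\sqrt\ell\,\beta,\qquad \sup_y\|E_I(y)\|\le\epsilon\sqrt\ell, \tag{4}
$$
$$
\|E_I(y)-E_I(y')\|\le\epsilon\sqrt\ell\,\omega(y,y')+\epsilon^2\ell\qquad(\|y\|,\|y'\|\le10). \tag{5}
$$
*In particular, $G_I$ is $\epsilon\sqrt\ell$-Lipschitz.*

*Proof.* Given $b$, the vector $G(0)$ is a centered isotropic Gaussian. Its variance is at most $C\beta^2/n$ when $\|b\|^2\le Cn$. Since $\|\sum_{j\in I}U^{-j}\|_F^2=\ell D$, Gaussian concentration gives the first bound. By periodicity, there are at most $m^2$ intervals to consider.

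Put $\tilde y=(y,\beta)$. Let $h_*=h$ in case (S) and $h_*=\tanh$ in case (R). If (S) holds and $\|\tilde y\|\le n^4$, put $y^*=\tilde y$. Otherwise put $y^*=n^4\tilde y/\|\tilde y\|$. In the latter situation,
$$
|h(\tilde w\cdot\tilde y)-h_*(\tilde w\cdot y^*)|\le C/(1+|\tilde w\cdot y^*|),
$$
and the right side has $L^4$ norm at most $C/n$. Apply Lemma III.1 with $\psi=1/(1+|z_1|)$ and $\ell=1$. It shows that replacing $h(\tilde w_i\cdot\tilde y)$ by $h_*(\tilde w_i\cdot y^*)$ changes every $E(y)$ by at most $C\epsilon_0^2$ in norm. Hence it changes $E_I(y)$ by at most $C\epsilon_0^2\ell$.

After this replacement, apply the lemma to $Y=(y^*,y'^*,p,q)$, where $p,q\in\mathbb R^D\times\{0\}$ are unit vectors. The choice $\psi=1+h_*(z_1)$ gives (4).

For (5), take $\psi=h_*(z_1)-h_*(z_2)$. In case (S), Hölder's inequality gives $\|f\|_{L^2}\le C\|y-y'\|$. In case (R), let $\vartheta\le C\omega(y,y')^2$ be the angle between $\tilde y$ and $\tilde y'$. The two signs differ with probability $\vartheta/\pi$, and this event depends only on the polar angle of $\tilde w$ in a plane containing $\tilde y,\tilde y'$. Integrating out the radius and the other coordinates gives $\|f\|_{L^2}\le C\sqrt\vartheta+C/n$. ∎

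### B. Storage and the echo state property

A trajectory is not an exact orbit of $U$, and it depends on $W$. We handle both difficulties by a deterministic dyadic expansion. The idea comes from the sewing argument for averaged vector fields [13].

For a sequence $y_0,\dots,y_L$, put
$$
V(y)=\max_\ell\Big(\sum_{[p,q)}\|y_q-y_p\|^2\Big)^{1/2},
$$
where the sum runs over the dyadic subintervals of $[0,L)$ of length $\ell$. If $L\le m$, there are at most $\lambda=\log_2(2m)$ possible lengths.

**Lemma III.3.** *Let $L\le m$. Let $y_0,\dots,y_L$ satisfy (3), with arbitrary $v_t\in\operatorname{ran}J_t$ and with maps $g_t$ in place of $G_t$. Suppose that for every dyadic $I\subseteq[0,L)$, the map $g_I$ is $\epsilon'\sqrt{|I|}$-Lipschitz and $\|g_I(0)\|\le\epsilon'\sqrt{|I|}\,\beta'$. Let $y^0$ be the trajectory obtained from the same $y_0$ and $v_t$ when $g_t=0$. Put*
$$
R=\beta'+\|y_0\|+\Big\|\sum_{t<L}v_t\Big\|,\qquad \delta=12\lambda^2\epsilon'\sqrt L .
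$$
*If $\delta\le1$, then*
$$
\max_t\|y_t-y_t^0\|\le\delta R,\qquad V(y)\le R-\beta'+\delta R .
$$
*In particular, $V(y)$ and all $\|y_t\|$ are at most $2R$.*

*Proof.* Let $I$ be dyadic with left endpoint $s$. Induction on $|I|$ gives, for any functions $f_t$,
$$
\sum_{t\in I}f_t(y_t)=f_I(y_s)+\sum\big(f_{[q,r)}(y_q)-f_{[q,r)}(y_p)\big). \tag{6}
$$
The last sum runs over the dyadic intervals $[p,r)\subseteq I$ of length at least two, and $q$ is the midpoint.

Let $\nu_t=\sum_{j<t}g_j(y_j)$. Applying Cauchy–Schwarz at each length in (6), we get
$$
\|\nu_{s+|I|}-\nu_s-g_I(y_s)\|\le\lambda\epsilon'\sqrt{|I|}\,V(y). \tag{7}
$$
Every interval $[0,t)$ is a disjoint union of dyadic intervals of distinct lengths. Hence $\|y_s\|\le\|y_0\|+\lambda V(y)$, and (7) yields
$$
V(\nu)\le\epsilon'\sqrt L\,\big(R+2\lambda V(y)\big). \tag{8}
$$

By the orthogonality of the $J_t$,
$$
y_t=y_t^0+\nu_t-\sum_{j<t}J_j\nu_{j+1}.
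$$
Split each $\nu_{j+1}$ into dyadic increments, as in the Rademacher–Menshov inequality. Since $\sum_j\|J_jz\|^2\le\|z\|^2$ for every $z$, each length contributes at most $V(\nu)$ to $(\sum_j\|J_j\nu_{j+1}\|^2)^{1/2}$. With $X=2\lambda V(\nu)$, we therefore have $\|y_t-y_t^0\|\le X$ and $V(y)\le V(y^0)+X$.

The increments $v_t-J_ty_0$ of $y^0$ are orthogonal, so $V(y^0)\le R-\beta'$. Now (8) gives $X\le\delta R/2+\delta X/3$, and thus $X\le\delta R$. ∎

**Theorem III.4.** *Suppose Assumption II.1 holds and $n\ge Cm^2d\log^8n$. With probability at least $1-1/n$, every input has a solution, and every solution for every input satisfies*
$$
\sup_t\|x_t-\bar u_t\|\le Cm\sqrt{d/n}\,\log^4n .
$$
*The same bound holds for $\limsup_{t\to\infty}\|x_t-\bar u_t\|$ from any initial state.*

*Proof.* Work on the event of Corollary III.2. The hypothesis ensures that $\delta=12\lambda^2\epsilon\sqrt m\le1/4$. Lemma III.3 with $L=m$ gives, for any trajectory and any $t$,
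$$
\|x_{t+m}-\bar u_{t+m}\|\le\delta(2+\|x_t\|),\qquad \|x_{t+m}\|-2\le\tfrac14(\|x_t\|-2). \tag{9}
$$
So every solution has $\|x_t\|\le2$, and every forward trajectory has $\limsup\|x_t\|\le2$. The first inequality then bounds the error by $4\delta$.

The trajectories started from $0$ at times $-km$ lie in the ball of radius $2$ at all later multiples of $m$. A diagonal subsequence converges to a solution, because (2) is continuous. ∎

**Theorem III.5.** *Suppose that (S) holds and $n\ge Cm^2d\log^{10}n$, or that (R) holds and $n\ge Cm^{5/2}d\log^{11}n$. With probability at least $1-1/n$, the network has the echo state property. Moreover, its solution attracts every trajectory exponentially fast and depends continuously on the input in the product topology.*

*Proof.* Work on the event of Corollary III.2, and consider a trajectory with $\|x_0\|\le3$. By Lemma III.3 with $L=m$, we have $V(y)\le10$ and $\|y_t\|\le10$ for $0\le t\le m$.

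**Step 1: Variation of the trajectory.** Define $\Omega$ like $V(y)$, with $\omega(y_p,y_q)$ in place of $\|y_q-y_p\|$. In case (S), $\Omega\le10$.

In case (R), fix a length $\ell$. Assign to each dyadic interval $[p,q)$ of this length the least level $\rho\in\{\beta,2\beta,4\beta,\dots\}$ such that $\|y_p\|,\|y_q\|\le\rho$. At most $C\log n$ levels occur.

For one level, let $s$ be the first left endpoint and $t$ the last right endpoint. Apply Lemma III.3 on $[s,t)$ with the time origin moved to $s$, and denote its parameter by $R'$. Our intervals remain dyadic, since $\ell$ divides $s$. The inputs received during $[s,t)$ form an orthogonal component of $y_t^0$, so
$$
\Big\|\sum_{s\le j<t}v_j\Big\|\le\|y_t^0\|\le\rho+R'/4 .
$$
Hence $R'\le4\rho$, and the squared increments at this level sum to at most $64\rho^2$. Each denominator in $\omega$ is at least $\rho/2$. Summing over levels gives $\sum\omega(y_p,y_q)^4\le C\log n$. By Cauchy–Schwarz, $\Omega\le C(m\log n)^{1/4}$.

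**Step 2: Contraction over $m$ steps.** Use (6) with $f_t=E_t$, together with (4) and (5). For dyadic $I\subseteq[0,m)$ this gives
$$
\Big\|\sum_{t\in I}E_t(y_t)\Big\|\le\epsilon\sqrt{|I|}\,(1+\lambda\Omega)+\lambda\epsilon^2|I|\le\epsilon'\sqrt{|I|},\qquad \epsilon'=\epsilon(2+\lambda\Omega).
$$
Under either hypothesis on $n$, we have $12\lambda^2\epsilon'\sqrt m\le1/2$.

Move $x_0$ along a segment in the ball of radius $3$. At almost every point of the segment, the derivative of the trajectory satisfies
$$
\dot y_{t+1}=(\mathrm{Id}-J_t)\big(\dot y_t+E_t(y_t)\dot y_t\big).
$$
Apply Lemma III.3 to this linear recursion with $\beta'=0$. The unperturbed trajectory vanishes at time $m$, so $\|\dot y_m\|\le\|\dot y_0\|/2$. Thus $x_0\mapsto x_m$ is $\frac12$-Lipschitz on the ball of radius $3$, for every input.

**Step 3: Conclusion.** All solutions stay in this ball, so Step 2 gives uniqueness. By (9), every trajectory eventually stays in the ball, which gives exponential attraction. Finally, the state at time $0$ is the uniform limit of the states obtained by starting from $0$ at time $-km$. Each of these is a continuous function of finitely many inputs. ∎

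**Remark III.6.** The recurrent matrix in (1) has norm close to $2$ when $n\gg D$. The classical condition that this norm be less than one [2] therefore never applies in the range of Theorem III.5.

## IV. Instability of long delay lines

The lower bound rests on the following fact about a nilpotent shift multiplied by a Wishart matrix. Its proof is in the appendix.

**Proposition IV.1.** *There are constants depending only on $d$ such that the following holds. Let $Z\in\mathbb R^{N\times D}$ be standard Gaussian, and let $S=\rho Z^\top Z/N$ with $|\rho-1|\le D/(100N)$. If $Cm\le N\le cm^2/\log m$, then*
$$
\mathbb P\big(\operatorname{spr}(PS)\le1\big)\le Ce^{-cm^2/N}.
$$

For ReLU, the Jacobian at an equilibrium depends on which neurons are active, and the active set depends on $W$. A sign-flipping argument, of the kind used in the average-case analysis of linear programming [14], removes this dependence at no cost.

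**Lemma IV.2.** *Assume (R) and fix a constant input. Almost surely, the map (2) is affine near each of its equilibria. For any Borel set $\mathcal A$ of matrices, the expected number of equilibria with Jacobian in $\mathcal A$ is at most $\mathbb P\big(P(\mathrm{Id}+E(0))\in\mathcal A\big)$.*

*Proof.* For $\alpha\subseteq\{1,\dots,n\}$, put $S_\alpha=\frac2n\sum_{i\in\alpha}w_iw_i^\top$ and
$$
x_\alpha=(\mathrm{Id}-PS_\alpha)^{-1}\Big(\frac{2\beta}nP\sum_{i\in\alpha}b_iw_i+D^{-1/2}Qu\Big).
$$
The inverse exists almost surely, because the determinant is a polynomial in $W$ that equals $1$ at $W=0$.

An equilibrium $x$ with active set $\alpha=\{i:w_i\cdot x+\beta b_i>0\}$ equals $x_\alpha$. For $i\notin\alpha$, the variable $b_i$ is independent of $(w_i,x_\alpha)$, so $w_i\cdot x_\alpha+\beta b_i\ne0$ almost surely. Hence the map is affine near $x$, with Jacobian $PS_\alpha$.

Replacing $(w_i,b_i)$ by $-(w_i,b_i)$ preserves the distribution of the weights and changes neither $x_\alpha$ nor $S_\alpha$. Among the $2^n$ choices of signs, at most one gives $x_\alpha$ the active set $\alpha$. The expected number is therefore at most $2^{-n}\sum_\alpha\mathbb P(PS_\alpha\in\mathcal A)$. This equals the stated probability, because $\mathrm{Id}+E(0)=S_{\{i:b_i>0\}}$. ∎

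**Theorem IV.3.** *Suppose that (R) holds, or that (S) holds with $\beta=0$. There are constants depending only on $d$ such that, if*
$$
Cm\le n\le cm^2/\log m,
$$
*then the echo state property fails with probability at least $1-Ce^{-cm^2/n}$. In case (R), for any fixed constant input, with the same probability the Jacobian at every equilibrium has spectral radius greater than one.*

*Proof.* Consider case (R), and let $N=\#\{i:b_i>0\}$. By Hoeffding's inequality, $|2N/n-1|\le D/(100n)$ except with probability $2e^{-cD^2/n}$. Given such a $b$, Proposition IV.1 applies to $S=\mathrm{Id}+E(0)$. Lemma IV.2 now proves the second claim.

If the constant input had a unique solution, that solution would be invariant under time shifts, and hence an equilibrium $x$. Let $\mu$ be an eigenvalue of the Jacobian with $|\mu|>1$, and let $\zeta$ be an eigenvector with $\operatorname{Re}\zeta\ne0$. For small $\gamma>0$, the sequence $x+\gamma\operatorname{Re}(\mu^t\zeta)$, $t\le0$, extends to a second solution. This is a contradiction.

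In case (S) with $\beta=0$, the origin is an equilibrium for zero input, with Jacobian $PW^\top W/n$. By Proposition IV.1, this matrix has an eigenvalue outside the closed unit disc with the stated probability. A fixed point of a $C^1$ map with such an eigenvalue is the limit of a nonconstant backward orbit, by the unstable manifold theorem [16, §5]. This orbit gives a second solution. ∎

For equilibria of the ReLU network, the exponent $2$ is also sufficient.

**Corollary IV.4.** *Assume (R) and $n\ge Cm^2d\log^8n$, and fix a constant input. With probability at least $1-3/n$, there is exactly one equilibrium, and its Jacobian has spectral radius less than one.*

*Proof.* A continuous map of $\mathbb R^D$ whose orbits all eventually stay in one bounded set has a fixed point [17, §2.6]. By Theorem III.4, an equilibrium therefore exists with probability at least $1-1/n$. The expected number of equilibria is at most one by Lemma IV.2, so there are two or more with probability at most $1/n$.

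On the event of Corollary III.2, Lemma III.3 with $g_t(y)=E_t(0)y$ gives $\|(P(\mathrm{Id}+E(0)))^m\|\le1/4$. It remains to apply Lemma IV.2 with $\mathcal A=\{\operatorname{spr}\ge1\}$. ∎

## V. Approximation bounds for ReLU networks

Let $F$ be a causal time-invariant operator. As in [1], let $F_m^*$ be its value at time $0$, regarded as a function of the last $m$ inputs when all earlier inputs are zero. Let $\mathcal E_F(m)$ be the uniform error of this truncation.

**Theorem V.1.** *Assume (R) and $n\ge Cm^2d\log^8n$. Suppose that $F_m^*(\xi)=\mathbb E[g(w_1,b_1)\sigma(w_1\cdot\xi+b_1)]$ on $[-1,1]^D$, with $|g|\le B$. Put $a_i=\sqrt D\,g(w_i,b_i)/n$, and let $\eta>0$. With probability at least $1-1/n-\eta$, every solution for every input satisfies*
$$
\sup_t|a\cdot s_t-F(u)_t|\le\mathcal E_F(m)+\frac{CBmd}{\sqrt n}\Big(\sqrt m\log^4n+\frac1\eta\Big).
$$

*Proof.* The integral extends $F_m^*$ to a $B$-Lipschitz function on $\mathbb R^D$. The output $a\cdot s_t$ is the corresponding empirical average at $\xi=\sqrt Dx_t$, and $\|\xi\|\le2\sqrt D$. By symmetrization and the contraction inequality, the expected supremum of the sampling error over this ball is at most $CBD/\sqrt n$. Apply Markov's inequality, and bound $B\sqrt D\|x_t-\bar u_t\|$ by Theorem III.4. ∎

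Up to logarithms, the coefficient of $B/\sqrt n$ is $m^{3/2}d$. The coefficient in [1], for uniform weights and the analogous integral representation, is $m^{7/2}d^{5/2}$. Theorem III.4 also controls the unnormalized register in the sup-norm used in [1] once $n\gg m^3d^2\log^8n$.

We finish by showing that the rate in Theorem III.4 is optimal up to logarithms.

**Proposition V.2.** *Assume (R) and $n\ge CD\log^{14}n$, and let $u_t\equiv(1,\dots,1)$. With probability at least $0.9$, every solution satisfies*
$$
\kappa:=\sup_t\|x_t-\bar u_t\|\ge c\min\big(m\sqrt{d/n},\ \log^{-7}n\big).
$$

*Proof.* The window is a constant unit vector $\bar u$ with $U\bar u=\bar u$. We may assume $\kappa\le1$. Let $L$ be the largest power of two such that $L\le m/2$ and $LD/n\le c_1\log^{-14}n$, where $c_1$ is a small constant.

On the event of Corollary III.2, apply Lemma III.3 to $y_t-\bar u$, with $g_t=G_t(\bar u+\cdot)$, $\beta'=2$ and no input. It gives $V(y)\le\kappa+3\delta$. By (7),
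$$
\|\nu_L-G_{[0,L)}(\bar u)\|\le\kappa+C\lambda^3\epsilon^2L .
$$
Let $\Pi=\mathrm{Id}-\sum_{t<L}J_t$. Since $\Pi\nu_L=\Pi(y_L-y_0)$ has norm at most $2\kappa$,
$$
3\kappa\ge\Big\|\Pi\sum_{t<L}U^{-t}G(\bar u)\Big\|-C\,\frac{LD}n\log^7n .
$$

Condition on $W\bar u$ and $b$. Except with probability $e^{-cn}$, the component of $G(\bar u)$ in $\bar u^\perp$ is then an isotropic Gaussian with variance at least $1/n$. The matrix $A=\Pi\sum_{t<L}U^{-t}\Pi_{\bar u^\perp}$ satisfies
$$
\|A\|_F^2=(m-L)L(d-L/m)\ge LD/4 .
$$
For a standard Gaussian vector $\zeta$ and any fixed $z$, we have the small-ball bound $\mathbb P(\|z+A\zeta\|\le\gamma\|A\|_F)\le C\gamma$. So the first term is at least $c\sqrt{LD/n}$ with probability at least $0.95$. For small $c_1$, the second term is at most half as large. ∎

## VI. Conclusions

A random delay line with $n$ neurons sustains a register of length about $\sqrt n$. Shorter registers are stored accurately for all inputs. Longer ones make the network unstable, an effect that is invisible in the infinite-width limit.

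For smooth activations without bias, we have located the threshold for the echo state property up to logarithms. For ReLU, we have located the thresholds for storage and for stable equilibria, while the exponent for the echo state property is only shown to lie between $2$ and $5/2$. The loss comes from the square root in the modulus $\omega$. It also remains open to extend Theorem IV.3 to smooth activations with bias, and to treat non-Gaussian weights.

## Appendix

### Proof of Lemma III.1

By periodicity it suffices to treat one interval $I$, with failure probability at most $n^{-5}$. We approximate $H$ by conditioning on a few Fourier modes, and then chain these approximations.

**Step 1: Selection of frequencies.** Decompose $\mathbb R^{D+1}$ into the real invariant subspaces of $\tilde U$ that belong to conjugate pairs of eigenvalues. There are at most $m$ of them, each of dimension at most $2d$. Denote their projections by $\Pi_\theta$. For a set $\Theta$ of frequencies, put
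$$
\Pi_\Theta=\sum_{\theta\in\Theta}\Pi_\theta,\qquad \Sigma_\Theta=Y^\top(\mathrm{Id}-\Pi_\Theta)Y,\qquad \hat\Sigma_\Theta=\Sigma_\Theta+\eta^2\mathrm{Id},\qquad \eta=n^{-10}.
$$

Let $K=\lceil\log_2m\rceil$. For each $k<K$, start from the empty set and add violating frequencies one at a time until
$$
Y^\top\Pi_\theta Y\preceq2^{-k}\hat\Sigma_\Theta\qquad\text{for all }\theta\notin\Theta. \tag{10}
$$
This is a form of the outlier removal procedure of [12]. Each addition multiplies $\det\hat\Sigma_\Theta$ by at most $1-2^{-k}$, and this determinant always lies in $[n^{-80},Cn^{16}]$. The final set $\Theta_k$ therefore has at most $C2^k\log n$ elements. Note that $\Theta_0=\emptyset$.

Let $\Theta_K$ consist of all frequencies, and put $H_k=\mathbb E[H\mid\Pi_{\Theta_k}w]$. Then $H_0=\mathbb EH$ and $H_K=H$.

**Step 2: Approximation error.** We claim that
$$
\|H-H_k\|_{L^2}\le\sqrt{2\ell m2^{-k}}\,\|f\|_{L^2}+Cn^{-9}. \tag{11}
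$$
Let $k<K$ and $\Theta=\Theta_k$. Add $\eta\zeta_j$ to the argument of the $j$th term of $H$, where the $\zeta_j$ are independent standard Gaussian vectors in $\mathbb R^4$. This changes each term by at most $C\eta$ in $L^2$. Given $\Pi_\Theta w$, the $j$th term is now a function $\chi_j$ of the standard Gaussian vector
$$
X_j=\hat\Sigma_\Theta^{-1/2}\big(Y^\top\tilde U^{-j}(\mathrm{Id}-\Pi_\Theta)w+\eta\zeta_j\big).
$$

By (10), $\|\Pi_\theta Y\hat\Sigma_\Theta^{-1/2}\|^2\le2^{-k}$ for $\theta\notin\Theta$. Diagonalizing $\tilde U$ and using Parseval's identity, we get for all $c_j\in\mathbb R^4$
$$
\operatorname{Var}\sum_{j\in I}c_j\cdot X_j\le2^{-k}\sum_{z^m=1}\Big\|\sum_{j\in I}z^jc_j\Big\|^2+\sum_{j\in I}\|c_j\|^2\le\Lambda\sum_{j\in I}\|c_j\|^2,\qquad \Lambda=2m2^{-k}.
$$

Let $p_j$ be the projection of the underlying Gaussian Hilbert space onto the span of the coordinates of $X_j$. The last inequality says that $\sum_jp_j\preceq\Lambda\,\mathrm{Id}$. For every $r\ge1$, it follows that
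$$
\sum_jp_j^{\otimes r}\preceq\sum_jp_j\otimes\mathrm{Id}^{\otimes(r-1)}\preceq\Lambda\,\mathrm{Id}.
$$
The $r$th Wiener chaos component of $\chi_j(X_j)$ lies in the range of $p_j^{\otimes r}$. Summing over $r$ gives
$$
\operatorname{Var}\sum_j\chi_j(X_j)\le\Lambda\sum_j\operatorname{Var}\chi_j(X_j).
$$
Each term of $H$ has the same distribution as $f$. Averaging over $\Pi_\Theta w$ therefore proves (11).

**Step 3: Chaining.** With $\Theta=\Theta_k$,
$$
H_k(w)=\sum_{j\in I}\mathbb E_\zeta\Psi\big((\tilde U^j\Pi_\Theta Y)^\top w+\Sigma_\Theta^{1/2}\zeta\big).
$$
This function is determined by $\Theta$, by the coordinates of $\Pi_\Theta Y$ in fixed orthonormal bases of the selected subspaces, and by $\Sigma_\Theta^{1/2}$. These are at most $8d|\Theta|+16$ numbers of size at most $Cn^4$. Round them to multiples of $n^{-20}$.

The resulting function $\hat H_k$ differs from $H_k$ by at most $Cn^{-18}(1+\|w\|)^3$. As $Y$ varies, $\hat H_{k+1}-\hat H_k$ ranges over a deterministic family of at most $\exp(Cd2^k\log^2n)$ functions.

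Each such function $\chi$ has subexponential norm at most $C\ell$. Splitting its moments at the level $C\ell\log n$ gives, for $p\ge2$,
$$
\mathbb E|\chi|^p\le\|\chi\|_{L^2}^2(C\ell\log n)^{p-2}+p!\,(C\ell)^pn^{-20}.
$$
By Bernstein's inequality, with probability at least $1-2e^{-t}$ its empirical mean deviates from its expectation by at most
$$
C\big(\|\chi\|_{L^2}+n^{-5}\big)\sqrt{t/n}+C\ell t\log n/n .
$$

Take $t=Cd2^k\log^2n$ and a union bound. By (11), each link $\hat H_{k+1}-\hat H_k$ contributes at most
$$
C\|f\|_{L^2}\sqrt{\ell D/n}\,\log n+C\ell d2^k\log^3n/n .
$$
The sum over $k<K$ has the required size. The function $\hat H_0$ is constant, and $H-\hat H_K$ contributes at most $Cn^{-15}$ on the event $\max_i\|\tilde w_i\|\le Cn$. ∎

### Proof of Proposition IV.1

Constants may depend on $d$, and the hypotheses force $m$ to be large. Put
$$
k=\lfloor D/100\rfloor,\qquad \pi_0=e^{kD/(8N)},\qquad \mathcal R=\operatorname{ran}P,\qquad \mathcal K=\ker P,\qquad v=Pe_1 .
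$$
We have $\|S-\mathrm{Id}\|\le1/8$ except with probability $2e^{-cN}$.

For a partial isometry $T$ with range $\mathcal R$, run the Arnoldi process
$$
q_1=v,\qquad r_jq_{j+1}=\Pi_jTSq_j,\qquad r_j\ge0,\qquad \|q_{j+1}\|=1 .
$$
Here $K_j=\operatorname{span}(q_1,\dots,q_j)$ and $\Pi_j=\Pi_{K_j^\perp}$. If $r_j=0$, choose $q_{j+1}\in\mathcal R\cap K_j^\perp$ by a fixed measurable rule. The product $\pi(T,S)=r_1\cdots r_k$ is the distance from $(TS)^kv$ to the span of $v,\dots,(TS)^{k-1}v$.

We first show that a large value of $\pi(P,S)$ makes stability unlikely. We then bound $\pi(P,S)$ by comparing $P$ with a Haar-distributed partial isometry. For Haar matrices the Arnoldi process has an explicit law, as in [15].

**Step 1: A large product prevents stability.** The restriction of $PS$ to $\mathcal R$ is $A=A_0+vg^\top$, where
$$
A_0=P(\mathrm{Id}-e_1e_1^\top)S|_{\mathcal R},\qquad g=\Pi_{\mathcal R}Se_1 .
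$$
Condition on all columns of $Z$ except the first. This fixes $A_0$. It also fixes $\pi(P,S)$, which equals the distance from $A_0^kv$ to the span of the $A_0^jv$ with $j<k$. The vector $g$ is Gaussian with covariance $\frac\rho N\Pi_{\mathcal R}S\Pi_{\mathcal R}$. This covariance is at least $\mathrm{Id}/(2N)$ on $\mathcal R$, except with probability $2e^{-cN}$.

Expanding the trace gives
$$
\operatorname{tr}A^{k+1}=(k+1)\,g^\top A_0^kv+\text{a polynomial in }(g^\top A_0^jv)_{j<k}.
$$
Given the variables in the polynomial, $g^\top A_0^kv$ is Gaussian with variance at least $\pi(P,S)^2/(2N)$. If $\operatorname{spr}(PS)\le1$, then $|\operatorname{tr}A^{k+1}|\le D$. When $\pi(P,S)>\pi_0$, this has conditional probability at most $CD\sqrt N/\pi_0\le e^{-cD^2/N}$.

Write $p_\alpha(T)=\mathbb P\big(\pi(T,S)\le\pi_0,\ \|S-\mathrm{Id}\|\le\alpha\big)$. It remains to prove that $p_{1/8}(P)\le e^{-D}$.

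**Step 2: Comparison of nearby partial isometries.** Let $T,T'$ have range $\mathcal R$, with $\|T-T'\|\le\eta=N^{-3}$. We claim that
$$
p_{1/8}(T)\le4p_{1/4}(T'). \tag{12}
$$

Suppose $\|S-\mathrm{Id}\|\le1/8$, and run the process for $(T,S)$. For $q\in K_{j-1}$ we have $\Pi_jTq=\Pi_jT(\mathrm{Id}-S)q$. Hence $\|\Pi_jT'(\mathrm{Id}-\Pi_{j-1})\|\le1/4$. Since $T'^\top$ is isometric on $\mathcal R$, the map $B_j=\Pi_jT'\Pi_{j-1}$ has range $\mathcal R\cap K_j^\perp$, and its pseudoinverse satisfies $\|B_j^+\|\le2$.

Define a symmetric matrix $Y$ by $\Pi_kY\Pi_k=0$ and, successively for $j=1,\dots,k$,
$$
\Pi_{j-1}Yq_j=B_j^+\Pi_j\big[(T-T')Sq_j-T'(\mathrm{Id}-\Pi_{j-1})Yq_j\big].
$$
The vector $(\mathrm{Id}-\Pi_{j-1})Yq_j$ is determined by the earlier columns and symmetry. By construction, $\Pi_jT'(S+Y)q_j=\Pi_jTSq_j$. So $(T',S+Y)$ produces the same $q_j$ and $r_j$ as $(T,S)$.

We also have
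$$
\|\Pi_{j-1}Yq_j\|\le3\eta+\tfrac12\|(\mathrm{Id}-\Pi_{j-1})Yq_j\|,\qquad \sum_{j\le k}\|(\mathrm{Id}-\Pi_{j-1})Yq_j\|^2\le\sum_{j\le k}\|\Pi_{j-1}Yq_j\|^2,
$$
where the second inequality follows from symmetry. Thus $\|Y\|_F\le9\eta\sqrt k$. On $\{\|S-\mathrm{Id}\|\le1/4\}$, the gradient of the logarithm of the Wishart density has Frobenius norm at most $CN\sqrt D$. So the densities at $S$ and $S+Y$ differ by a factor of at most two.

To compare volumes, use the coordinates $a_j=\Pi_{j-1}Sq_j$, $j\le k$, together with $\Pi_kS\Pi_k$. Write them in orthonormal bases of $K_{j-1}^\perp$ and $K_k^\perp$, chosen measurably from the Arnoldi vectors already constructed. Each $q_j$ depends only on $a_1,\dots,a_{j-1}$. By orthogonal invariance and Fubini's theorem, these coordinates preserve Lebesgue measure on symmetric matrices.

Use the coordinates defined by $T$ for $S$, and those defined by $T'$ for $S+Y$. The map $S\mapsto S+Y$ then fixes the last block and has the triangular form
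$$
a_j\mapsto a_j+B_j^+\Pi_j(T-T')a_j+\text{a function of }(a_i)_{i<j}.
$$
It is therefore injective, and it multiplies volume by at least $(1-2\eta)^{kD}\ge1/2$. This proves (12).

**Step 3: Passage to Haar measure.** Let $T'$ be independent of $S$ and uniformly distributed among the partial isometries with kernel $\mathcal K$, range $\mathcal R$ and $T'e_1=v$. We show that, with probability at least $N^{-CD}$, there is an orthogonal $O$ fixing $e_1,\dots,e_{d+1}$ such that $\|T'-OPO^\top\|\le N^{-3}$.

Put $f_i=g_i=e_i$ for $i\le d$. For $i=1,\dots,D-2d$, let $g_{i+d}=T'f_i$, and obtain $f_{i+d}$ by orthonormalizing $g_{i+d}$ against $\mathcal K$ and the earlier $f$'s. The $g$'s are orthonormal, and $f_{d+1}=g_{d+1}=v$.

For $i\ge2$, the vector $g_{i+d}$ is conditionally uniform on the sphere of a space of dimension $D-d-i+1\ge d+1$. So $\|\Pi_{\mathcal K}g_{i+d}\|\le N^{-5}$ with conditional probability at least $cN^{-5d}$. All these events hold together with probability at least $N^{-CD}$, and then $\|f_i-g_i\|\le2N^{-5}$ for $i\le D-d$.

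The last $d$ vectors $T'f_i$, with $D-2d<i\le D-d$, are orthonormal and orthogonal to $g_1,\dots,g_{D-d}$. They therefore lie within $C\sqrt DN^{-5}$ of an orthonormal basis $f_{D-d+1},\dots,f_D$ of $\mathcal K$. The matrix defined by $Oe_i=f_i$ has the required properties.

The law of $S$ is orthogonally invariant, so $p_{1/8}(OPO^\top)=p_{1/8}(P)$. By (12),
$$
p_{1/8}(P)\le4N^{CD}\,\mathbb E\,p_{1/4}(T'). \tag{13}
$$

**Step 4: The Haar model.** Fix $S$ with $\|S-\mathrm{Id}\|\le1/4$. Put $\mathcal N=\mathcal K\oplus\mathbb Re_1$ and $M=\Pi_{\mathcal N^\perp}S$.

Before step $j$, the process has revealed $T'$ on $\mathcal N+SK_{j-1}$, which it maps onto $K_j$. Hence $r_j=\operatorname{dist}(Sq_j,\mathcal N+SK_{j-1})$, and $q_{j+1}$ is uniform on the sphere of $\mathcal R\cap K_j^\perp$. Here $r_1\ge3/4$, and the later $r_j$ are positive almost surely by a dimension count. Thus the law of $K=K_k$ does not depend on $S$, and
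$$
\pi(T',S)=\operatorname{vol}(M|_K)\ge\operatorname{vol}(S|_K)\,\big(\tfrac45s_{\min}(M|_K)\big)^{d+1}. \tag{14}
$$
In this formula $\operatorname{vol}$ is the product of the singular values and $s_{\min}$ is the smallest one. The inequality holds because $\Pi_{\mathcal N^\perp}|_{SK}$ has at most $d+1$ singular values below one.

*The smallest singular value.* For a fixed unit vector $\theta\in\mathbb R^k$, we can write $\sum\theta_jq_j=\theta_1v+\sqrt{1-\theta_1^2}\,q$, with $q$ uniform on the sphere of $\mathcal R\cap v^\perp$. If $\sqrt{1-\theta_1^2}\le1/4$, its image under $M$ has norm at least $0.4$.

Otherwise, we use that $M|_{\mathcal R\cap v^\perp}$ has at least $\lceil D/2\rceil$ singular values of size at least $3/4$. An image of norm at most $3\gamma$ then forces $\lceil D/2\rceil$ coordinates of $q$ into a ball of radius $16\gamma$. This has probability at most $(C\gamma)^{D/2}$. A $\gamma$-net of size $(3/\gamma)^k$ gives, for small $\gamma$,
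$$
\mathbb P\big(s_{\min}(M|_K)\le\gamma\big)\le(C\gamma)^{D/4}. \tag{15}
$$

*The volume.* Now fix $K$ and use the randomness of $S$. By orthogonal invariance, we may take $K$ to be spanned by the first $k$ coordinates. Let $\Gamma$ be the corresponding block of $S$. Conditioning on the first $k$ columns of $Z$ gives
$$
\operatorname{vol}(S|_K)^2=\det\Gamma\cdot\det\Big(\Gamma+\frac\rho NX^\top X\Big),
$$
where $X\in\mathbb R^{(D-k)\times k}$ is standard Gaussian.

Both $\det(N\Gamma/\rho)$ and $\det(X^\top X)$ are products of $k$ independent chi-square variables, with at least $p=N-k$ and $p=D-2k$ degrees of freedom respectively. Since $\mathbb E(\chi_p^2)^{-k}\le(p-2k)^{-k}$, Markov's inequality shows that such a product is below $(p-4k)^k$ with probability at most $e^{-2k^3/N}$.

Put $\tau=D/N$. Outside these two events, Minkowski's determinant inequality yields
$$
\operatorname{vol}(S|_K)^{2/k}\ge(1-0.06\tau)(1-0.06\tau+0.93\tau)\ge e^{\tau/2},
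$$
that is, $\operatorname{vol}(S|_K)\ge\pi_0^2$.

*Conclusion.* Take $\gamma=N^{-C_1}$ with $C_1$ large. If the constant $c$ in the hypothesis $N\le cm^2/\log m$ is small enough, then $(4\gamma/5)^{d+1}\pi_0>1$. Combining (13), (14) and (15), we obtain
$$
p_{1/8}(P)\le4N^{CD}\Big(2e^{-2k^3/N}+(CN^{-C_1})^{D/4}\Big)\le e^{-D}.
$$
In the last inequality we used that $k^3/N$ exceeds any prescribed multiple of $D\log N$ when $c$ is small. ∎
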